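# Nearly Constant Error Is Still Hard: The Accuracy Threshold of Action-Conditioned Predictive Representation Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-conditioned self-prediction seeks one state representation that is predictable under every action. For rapidly mixing symmetric kernels on $n$ states, its optimal value is known to be NP-hard to estimate with additive error of order $n^{-4}$. We determine how far this hardness extends. For every $\gamma>0$ and every fixed representation dimension, error $(\log n)^{-\gamma}$ already requires time $\exp((\log n)^{1+\gamma/2-o(1)})$, provided that 3SAT with $M$ clauses requires time $\exp(M^{1-o(1)})$. The hard kernels are strictly positive, have spectral gap $3/4$, and use only $(\log n)^{1+\gamma/2}$ actions. For one feature and this many actions, the time bound is tight. Conversely, we give a deterministic algorithm that achieves error $\varepsilon$ in time $L^{O(1/\varepsilon)}$ on arbitrary symmetric kernels of encoding length $L$. Thus every constant error is achievable in polynomial time, while under the hypothesis no inverse power of $\log n$ is. The exponent $1/\varepsilon$ is optimal, up to a logarithm, among methods based on best responses.

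## 1 Introduction

A self-predictive agent learns an encoder whose next output can be forecast from its current output and its action. In the tabular formulation of Khetarpal et al. (2024), each action has its own linear predictor and all actions share the encoder. The best encoder is spectral when the transition kernels commute. Otherwise the problem is nonconvex, and its cost depends on how much error we accept.

Anonymous (2027, Theorem 2) proved that error of order $n^{-4}$ is NP-hard to achieve, even for positive symmetric kernels with spectral gap $3/4$. That paper also gives an approximation scheme for one feature, with cost exponential in the number of linearly independent actions. Without a bound on that number, the best guarantee we know of is time $n^{O(\varepsilon^{-2}\log n)}$, which follows from work on separable quantum states (Brandão et al., 2011; Brandão & Harrow, 2015). These results leave open whether hardness is confined to high precision, and whether constant error is achievable in polynomial time.

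In this paper, we answer both questions. The earlier reduction uses about one state per graph vertex. Our states are small *sets* of vertices, so a feature can place substantial mass on many vertices at once. The objective remains a quadratic function of these masses, and the Motzkin–Straus theorem evaluates its maximum. Our algorithm alternates between fitting predictors and fitting the encoder, and tries a short list of corrections to the predictors in each round. We obtain the following results for every fixed representation dimension.

(1) Hardness holds at error $(\log n)^{-\gamma}$ for every $\gamma>0$, with the same spectral gap and signal strength as before. The number of actions falls from a power of $n$ to $(\log n)^{1+\gamma/2}$ (Theorem 5).

(2) Every constant error is achievable in deterministic polynomial time, with no structure shared by the actions (Theorem 7). Together with (1), this locates the thresholds for NP-hardness and for nearly polynomial time (Corollary 8).

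(3) For one feature, the exponent of our algorithm is nearly optimal among best-response methods, unconditionally (Proposition 9).

Result (1) uses a hypothesis stronger than $\mathrm P\ne\mathrm{NP}$. By our algorithm, it cannot be upgraded to NP-hardness unless NP has quasi-polynomial algorithms. Appendix A discusses related work and the origins of our techniques.

## 2 Preliminaries

**Kernels and objective.** The input is a list $T_1,\dots,T_m$ of rational, symmetric, stochastic $n\times n$ matrices, with total encoding length $L$. Repetitions are allowed. For $1\le d<n$, the centered and whitened objective has value

$$J_d=\max_{\substack{\Phi\in\mathbb R^{n\times d}\\ \Phi^\top\mathbf 1=0,\ \Phi^\top\Phi=I_d}}\ \frac1m\sum_{a=1}^m\|\Phi^\top T_a\Phi\|_F^2 .$$

The centered operators $B_a=T_a-\mathbf 1\mathbf 1^\top/n$ are symmetric contractions. Call the kernels *admissible* if all entries are at least $3/(4n)$ and $\|B_a\|_2=1/4$ for every $a$. Such kernels are strictly positive and have absolute spectral gap $3/4$. Throughout, $d$ is fixed, implicit constants may depend on $d$, and logarithms are binary.

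**The uncentered value.** For a list $A=(A_1,\dots,A_m)$ of symmetric contractions, put

$$V_d(A)=\max_{\Phi^\top\Phi=I_d}\frac1m\sum_a\|\Phi^\top A_a\Phi\|_F^2 .$$

**Lemma 1** (Stability and support). *(a) Two such lists satisfy $|V_d(A)-V_d(A')|\le 2d\max_a\|A_a-A'_a\|_2$. (b) If the ranges of all $A_a$ lie in a subspace of dimension at least $d$, then some maximizer has its columns in that subspace. In particular, $J_d=V_d(B)$, and padding with zero rows and columns preserves $V_d$.*

*Proof.* Part (a) is the argument of Anonymous (2027, Lemma 8). Both compressions have Frobenius norm at most $\sqrt d$, and their difference has Frobenius norm at most $\sqrt d\,\|A_a-A'_a\|_2$. For (b), write the projection of $\Phi$ onto the subspace as $\Psi C$, where $\Psi$ has $d$ orthonormal columns in the subspace and $\|C\|_2\le1$. Then $\|\Phi^\top A_a\Phi\|_F=\|C^\top\Psi^\top A_a\Psi C\|_F\le\|\Psi^\top A_a\Psi\|_F$. □

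**Complexity assumption.** Our time lower bounds use the following statement.

**Hypothesis H.** *There is no $\zeta<1$ for which 3SAT with $M$ clauses can be decided in time $2^{O(M^\zeta)}$.*

This is weaker than the Exponential Time Hypothesis, which we do not use. See MIT Hardness Group (2026) for the case for hypotheses of this form.

Write $\alpha(G)$ for the independence number of a graph. The quasi-linear PCP theorem (Dinur, 2007), followed by the linear-size reductions of Papadimitriou & Yannakakis (1991), gives the following.

**Gap independent set.** *There are constants $\Delta,\kappa>0$ and a polynomial-time map from 3CNF formulas with $M$ clauses to pairs $(G,K)$, where $G$ has $N\le M(\log M)^{O(1)}$ vertices and maximum degree at most $\Delta$. Satisfiable formulas give $\alpha(G)\ge K$. Unsatisfiable formulas give $\alpha(G)\le K-\kappa N$.*

## 3 Computational Hardness

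We begin by turning nonnegative operators into admissible kernels (Section 3.1). We then encode a graph in such operators (Section 3.2), derive the lower bounds (Section 3.3), and pass to sampled data (Section 3.4).

### 3.1 A Markov Embedding for Operators of Any Rank

Let $A_1,\dots,A_m$ be rational symmetric $s\times s$ matrices with nonnegative entries and row sums at most one, where $s\ge d$. They are contractions. Pad them with zeros to size $n\ge4s$, and define

$$u_a=\mathbf 1-A_a\mathbf 1,\qquad W_a=A_a+\frac{u_au_a^\top}{\mathbf 1^\top u_a},\qquad T_a=\frac34\cdot\frac{\mathbf 1\mathbf 1^\top}{n}+\frac14W_a .\tag{1}$$

**Proposition 2** (Embedding). *The matrices $T_a$ are rational, symmetric and stochastic, and*

$$\|4B_a-A_a\|_2\le3\sqrt{s/n},\qquad |16J_d-V_d(A)|\le6d\sqrt{s/n}.$$

*If each $A_a$ has a diagonal entry equal to one, the kernels are admissible.*

*Proof.* We have $u_a\ge0$, $\mathbf 1^\top u_a\ge n-s$, and $W_a\mathbf 1=A_a\mathbf 1+u_a=\mathbf 1$. So $W_a$ and $T_a$ are symmetric and stochastic, and the entries of $T_a$ are at least $3/(4n)$.

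Let $P=I-\mathbf 1\mathbf 1^\top/n$, so that $4B_a=PW_aP$. Since $\|A_a\mathbf 1\|_2\le\sqrt s$, we have $\|A_a(I-P)\|_2\le\sqrt{s/n}$ and $\|Pu_a\|_2\le\sqrt s$. Therefore

$$\|PW_aP-A_a\|_2\le2\sqrt{s/n}+\frac{s}{n-s}\le3\sqrt{s/n}.$$

Lemma 1 gives the bound on the value. Finally, if $(A_a)_{vv}=1$, then $W_ae_v=e_v$. The contraction $4B_a$ then fixes $Pe_v\neq0$, so it has norm one. □

### 3.2 Encoding a Graph in a Hamming Ball

Let $G=([N],E)$ be a simple graph, let $w_i=\deg(i)+1$, and fix a rational $\theta\in(0,1)$. Index coordinates by subsets $S\subseteq[N]$, and define

$$X_ie_S=e_{S\triangle\{i\}},\qquad \Pi_ie_S=\mathbb 1[i\in S]\,e_S .$$

Thus $X_i$ toggles vertex $i$, and $\Pi_i$ tests for it. The list $A^{\rm cube}$ consists of the following operators.

| Index | Operator | Copies |
|---|---|---|
| vertex $i$ | $X_i$ | $w_i$ |
| vertex $i$ | $I-\Pi_i$ | $2w_i$ |
| vertex $i$ | $\frac12\big(\Pi_i+\frac{\theta}{3w_i}I\big)$ | $6w_i$ |
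| edge $\{i,j\}$ | $\frac12\big(I\pm(\Pi_i-\Pi_j)\big)$ | one for each sign |

All are symmetric and entrywise nonnegative, with row sums at most one. The list has length $m_0=9N+20|E|$. Put

$$c_G=\frac{|E|}2+\sum_i\Big(2w_i+\frac{\theta^2}{6w_i}\Big).$$

**Proposition 3** (Exact value on the cube). $\ m_0V_1(A^{\rm cube})=c_G+\theta^2\alpha(G)/2$.

*Proof.* For a unit vector $x$, let $p_i=x^\top\Pi_ix\in[0,1]$. By Cauchy–Schwarz,

$$(x^\top X_ix)^2=\Big(2\sum_{S\not\ni i}x_Sx_{S\cup\{i\}}\Big)^2\le4p_i(1-p_i).\tag{2}$$

We add up the squared quadratic forms. At vertex $i$, the first two rows of the table contribute at most

$$4w_ip_i(1-p_i)+2w_i(1-p_i)^2=2w_i-2w_ip_i^2 .$$

The third row contributes $\frac32w_ip_i^2+\theta p_i+\theta^2/(6w_i)$. The edges together contribute

$$\sum_{\{i,j\}\in E}\frac{1+(p_i-p_j)^2}{2}=\frac{|E|}2+\frac12\sum_i(w_i-1)p_i^2-\sum_{\{i,j\}\in E}p_ip_j .$$

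The terms $w_ip_i^2$ cancel, leaving

$$\sum_a(x^\top A^{\rm cube}_ax)^2\le c_G+\theta\sum_ip_i-\frac12\Big(\sum_ip_i^2+2\sum_{\{i,j\}\in E}p_ip_j\Big).\tag{3}$$

Let $\sigma=\sum_ip_i$. The theorem of Motzkin & Straus (1965), applied to the complement of $G$, states that the last bracket is at least $\sigma^2/\alpha(G)$ for all $p\ge0$. The upper bound follows from $\theta\sigma-\sigma^2/(2\alpha(G))\le\theta^2\alpha(G)/2$.

For the lower bound, let $p_i=\theta$ on a maximum independent set and $p_i=0$ elsewhere. The product vector

$$\psi_S=\prod_{i\in S}\sqrt{p_i}\ \prod_{i\notin S}\sqrt{1-p_i}\tag{4}$$

has these marginals and gives equality in (2), hence in (3). Its value is $c_G+\theta^2\alpha(G)/2$. □

The cube has $2^N$ states, which is too many for a reduction. However, when $\theta$ is small, the maximizer lives almost entirely on small sets. Let $\Omega_\ell=\{S:|S|\le\ell\}$. For any vector (4) with $\sum_ip_i\le\theta N$, a union bound over $\ell$-element subsets gives

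$$\sum_{S\notin\Omega_\ell}\psi_S^2\le\frac{(\sum_ip_i)^\ell}{\ell!}\le\tau:=\Big(\frac{\mathrm e\,\theta N}{\ell}\Big)^{\ell}.$$

Suppose $\theta\le\ell/(6N)$, so that $\tau\le2^{-\ell}$. Let $\psi'$ be the normalized restriction of $\psi$ to $\Omega_\ell$. The matrix $\psi\psi^\top-\psi'\psi'^\top$ has trace norm $2\sqrt{1-\langle\psi,\psi'\rangle^2}\le2\sqrt\tau$. Hence every contraction $A$ satisfies

$$|\psi^\top A\psi-\psi'^\top A\psi'|\le2\sqrt\tau .\tag{5}$$

**Proposition 4** (Value of the kernels). *Let $1\le\ell\le N$ and $\theta\le\ell/(6N)$. Put $s=|\Omega_\ell|+m_0+d-1$, and let $n\ge4s$. In time polynomial in $n$ and the bit length of $\theta$, one can construct $m\le3m_0$ admissible kernels on $n$ states and a rational number $b$ such that*

$$\Big|J_d-b-\frac{\theta^2\alpha(G)}{32m}\Big|\le\sqrt\tau+d\sqrt{s/n}.\tag{6}$$

*Proof.* First restrict each operator in $A^{\rm cube}$ to its principal submatrix on $\Omega_\ell$. This cannot increase $V_1$. By (5), it decreases $V_1$ by at most $4\sqrt\tau$.

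Next add $m_0$ states, and replace the $a$th operator by its direct sum with $e_ae_a^\top\in\mathbb R^{m_0\times m_0}$. Call the new list $A'$. Each operator now has a diagonal entry equal to one. For any unit vector, the list of quadratic forms is a convex combination of two such lists, one from each block. By convexity, $V_1(A')$ is the larger of the two block values. The new block has value $1/m_0$, while $e_\emptyset$ gives the old block value at least $c_G/m_0\ge1/m_0$. So $V_1$ is unchanged.

If $d=1$, take $A=A'$ and $m=m_0$. If $d\ge2$, we adapt the anchor construction of Anonymous (2027, Corollary 3). Add $d-1$ states on which the operators $A'_a$ vanish, and let $U$ be the coordinate projection onto them. Form $A$ by appending $2m_0$ copies of $U$, so $m=3m_0$. We claim that

$$mV_d(A)=m_0V_1(A')+2m_0(d-1).\tag{7}$$

The new coordinate vectors, together with a scalar maximizer, attain the right side. For the converse, note that the objective depends only on the column span of $\Phi$. Since $U$ has rank $d-1$, we may choose the columns $\phi_1,\dots,\phi_d$ so that $U\phi_1=0$. Put $t=\sum_{j\ge2}\|(I-U)\phi_j\|_2^2$. Then $\|\Phi^\top U\Phi\|_F^2\le\|U\Phi\|_F^2=d-1-t$. By symmetry of $A'_a$,

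$$\|\Phi^\top A'_a\Phi\|_F^2\le(\phi_1^\top A'_a\phi_1)^2+2\sum_{j\ge2}\|A'_a\phi_j\|_2^2\le(\phi_1^\top A'_a\phi_1)^2+2t .$$

Summing over all actions cancels $t$ and proves (7).

Finally, apply (1) to $A$ and put $b=(c_G+2m_0(d-1))/(16m)$. By Propositions 2 and 3 and equation (7), the left side of (6) is at most $(4\sqrt\tau+6d\sqrt{s/n})/16$. □

### 3.3 Hardness at Inverse Polylogarithmic Accuracy

**Theorem 5** (Approximation hardness). *Fix $d\ge1$ and $\gamma>0$.*

*(a) Assume Hypothesis H, and let $\rho<1+\gamma/2$. No algorithm estimates $J_d$ within $(\log n)^{-\gamma}$ in time $2^{O((\log n)^\rho)}\operatorname{poly}(L)$. This holds even for admissible kernels with $m\le(\log n)^{1+\gamma/2}$ actions.*

*(b) Estimating $J_d$ within $n^{-\gamma}$ is NP-hard for admissible kernels.*

*Proof.* Graphs of bounded size can be handled directly, so let $N$ be large.

(a) We may assume $\rho\ge1$. Choose a rational $\beta$ with

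$$\frac1{1+\gamma/2}<\beta<\frac1\rho .$$

Map a formula with $M$ clauses to a gap independent set instance $(G,K)$. Apply Proposition 4 with

$$\ell=\lceil N^\beta\rceil,\qquad\theta=\frac{\ell}{6N},\qquad n=2^\ell s .$$

Since $|\Omega_\ell|\le(N+1)^\ell$, we have $N^\beta\le\log n=O(N^\beta\log N)$. The degree is bounded, so $m=O(N)$. As $\beta(1+\gamma/2)>1$, it follows that $m\le(\log n)^{1+\gamma/2}$.

The error in (6) is at most $(d+1)2^{-\ell/2}$. The satisfiable and unsatisfiable cases therefore lie on opposite sides of a computable interval of length at least

$$\frac{\kappa\theta^2N}{32m}-2(d+1)2^{-\ell/2}=\Omega(N^{2\beta-2}).$$

The permitted error is at most $N^{-\beta\gamma}$. This is $o(N^{2\beta-2})$ because $\beta(2+\gamma)>2$. So the estimate decides the formula. Since $L=\operatorname{poly}(n)$, the total time would be $2^{O((\log n)^\rho)}\le2^{M^{\beta\rho+o(1)}}$. This contradicts Hypothesis H, since $\beta\rho<1$.

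(b) For an arbitrary graph, take $\ell=14$, $\theta=N^{-2}$ and $n=N^C$, with an integer $C\ge\max\{28,7/\gamma\}$. Then $m=O(N^2)$, $s=O(N^{14})$ and $\tau\le N^{-14}$. Consecutive values of $\alpha(G)$ are separated by $\Omega(N^{-6})$ in (6), and all errors are $O(N^{-7})$. The estimate therefore determines $\alpha(G)$. □

**Tightness.** For $d=1$, Anonymous (2027, Theorem 6) achieves error $\varepsilon$ in time $(1+1/\varepsilon)^{O(m)}\operatorname{poly}(L)$. On the class in part (a), this is $2^{(\log n)^{1+\gamma/2+o(1)}}\operatorname{poly}(L)$. Our lower bound matches it.

**Padding does not suffice.** Part (b) also follows by padding the earlier construction, and we include it for Corollary 8. For part (a), padding the earlier theorem excludes polynomial time only when $\gamma>4$.

In fact, its scalar instances are easy when $\gamma<1$. They satisfy $\|B_a\|_F\le1$, so the linear map $xx^\top\mapsto m^{-1/2}(x^\top B_ax)_a$ has Hilbert–Schmidt norm at most one. Keeping its top $\lceil2/\varepsilon\rceil$ singular directions changes the objective by at most $\varepsilon/2$. A net over those directions, with one eigenvalue computation per point, takes time $(1/\varepsilon)^{O(1/\varepsilon)}\operatorname{poly}(L)$ (compare Shi & Wu, 2012). Operators of large Frobenius norm are thus essential to part (a).

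### 3.4 Sampled Transitions

The larger gap also needs fewer samples. Anonymous (2027, Proposition 7) studies the scalar objective with cross-covariances, centering and whitening all estimated from the same data. By that result, $O(n\varepsilon^{-2}\log(mn/\delta))$ independent stationary transitions per action put its optimum within $\varepsilon$ of $J_1$, with probability $1-\delta$. For constant $\delta$, the gap of Theorem 5(a) therefore survives with $n(\log n)^{O(1)}$ transitions in total. The corresponding bound for the earlier instances was of order $n^9\log n$ per action.

## 4 Optimization without Shared Structure

### 4.1 A Deterministic Approximation Scheme

For lists $y,z$ of $m$ symmetric $d\times d$ matrices, put $\langle y,z\rangle=m^{-1}\sum_a\operatorname{Tr}(y_az_a)$ and $\|y\|^2=\langle y,y\rangle$. Define

$$q(\Phi)=(\Phi^\top B_a\Phi)_{a\le m},\qquad\mathcal B(z)=\frac1m\sum_az_a\otimes B_a .$$

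For a centered and whitened encoder, $q(\Phi)$ is its list of optimal predictors. We have

$$J_d=\max_{\Phi^\top\Phi=I_d}\|q(\Phi)\|^2,\qquad\langle z,q(\Phi)\rangle=\operatorname{vec}(\Phi)^\top\mathcal B(z)\operatorname{vec}(\Phi).$$

A *best response* to a symmetric matrix $Q$ is a maximizer of $\operatorname{vec}(\Phi)^\top Q\operatorname{vec}(\Phi)$ subject to $\Phi^\top\Phi=I_d$. For $d=1$, it is a top eigenvector. For every fixed $d$, it can be approximated in polynomial time (Appendix B.2).

The next lemma supplies the corrections to the predictors. It is proved in Appendix B.1.

**Lemma 6** (A short list of corrections). *For rational $0<r\le2d$, one can deterministically list a set $\mathcal R_r$ of $m^2n^{O(1/r^2)}$ rational symmetric matrices, in time polynomial in this bound and the input length, with the following property. Whenever $\|h\|^2\le2r^2$ and $\max_a\|h_a\|_2\le2$, some $R\in\mathcal R_r$ satisfies $\|R-\mathcal B(h)\|_2\le r^2/(16d)$.*

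**Theorem 7** (Approximation for arbitrary symmetric kernels). *Fix $d$. For every $0<\varepsilon\le1$, a deterministic algorithm estimates $J_d$ within $\varepsilon$ using*

$$m^{O(\log(2/\varepsilon))}\,n^{O(1/\varepsilon)}\operatorname{poly}(L)\ \le\ L^{O(1/\varepsilon)}$$

*bit operations.*

*Proof.* We use exact best responses here. Appendix B.2 accounts for finite precision.

Let $r_j=2d\cdot2^{-j}$, and let $t$ be the first index with $r_t^2\le\varepsilon/4$. Let $\mathcal F_0$ contain one arbitrary matrix with orthonormal columns. For $j<t$, form $\mathcal F_{j+1}$ by taking a best response to $\mathcal B(q(\Phi))+R$ for every $\Phi\in\mathcal F_j$ and $R\in\mathcal R_{r_j}$. Output the largest value of $\|q(\Phi)\|^2$ on $\mathcal F_t$.

Fix a global maximizer $\Phi^*$, put $q^*=q(\Phi^*)$, and define $D(\Phi)=\langle q^*,q^*-q(\Phi)\rangle$. Expanding the square gives

$$2D(\Phi)=\|q^*-q(\Phi)\|^2+\big(J_d-\|q(\Phi)\|^2\big).\tag{8}$$

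Both terms on the right are nonnegative. So $D$ controls the distance to the optimal predictors as well as the loss in value.

We show by induction that some $\Phi\in\mathcal F_j$ has $D(\Phi)\le r_j^2$. This holds for $j=0$, since $D\le2d$ everywhere. Given such a $\Phi$, put $h=q^*-q(\Phi)$. Then $\|h\|^2\le2r_j^2$ by (8), and $\|h_a\|_2\le2$. By Lemma 6, one of the matrices $Q=\mathcal B(q(\Phi))+R$ satisfies

$$\|Q-\mathcal B(q^*)\|_2\le\frac{r_j^2}{16d}.$$

Feasible points have $\|\operatorname{vec}\Phi\|_2^2=d$, so the two quadratic forms differ by at most $r_j^2/16$ on them. The best response $\Phi'$ scores at least as well as $\Phi^*$ under $Q$. Hence

$$D(\Phi')\le r_j^2/8=r_{j+1}^2/2,\tag{9}$$

which completes the induction. By (8), the output lies in $[J_d-\varepsilon/2,J_d]$.

Finally, $t=O(\log(2/\varepsilon))$, and the geometric sum $\sum_{j<t}r_j^{-2}$ is $O(1/\varepsilon)$. Therefore $|\mathcal F_t|\le\prod_{j<t}|\mathcal R_{r_j}|\le m^{2t}n^{O(1/\varepsilon)}$. □

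**Corollary 8** (Accuracy thresholds). *Fix $d$. The following statements hold both for all symmetric kernels and for admissible kernels.*

*(i) Error $n^{-\gamma}$ is NP-hard for every $\gamma>0$. Error $n^{-o(1)}$ is achievable in time $2^{L^{o(1)}}$.*

*(ii) Under Hypothesis H, error $(\log n)^{-\gamma}$ is not achievable in time $2^{(\log L)^{1+o(1)}}$ for any $\gamma>0$. Error $(\log n)^{-o(1)}$ is achievable in that time, and constant error in polynomial time.*

*(iii) Under Hypothesis H, no scheme has running time $2^{\operatorname{poly}(1/\varepsilon)}L^{O(\varepsilon^{-\zeta})}$ with $0\le\zeta<1/2$.*

*Proof.* Parts (i) and (ii) combine Theorems 5 and 7. Here $n\le L$ always, and $L=\operatorname{poly}(n)$ on the hard instances. For (iii), take $\varepsilon=(\log n)^{-\gamma}$ with $\gamma$ so small that the first factor is polynomial in $n$. Then apply Theorem 5(a) with $\rho=1+\gamma\zeta$. □

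### 4.2 Optimality among Best-Response Methods

Let $d=1$. A *best-response oracle* receives $c\in\mathbb R^m$ and chooses a unit vector $x$ with

$$\sum_ac_a\,x^\top B_ax\ \ge\ \lambda_{\max}\Big(\sum_ac_aB_a\Big)-n^{-1/4}\|c\|_1 .$$

It returns $q(x)$ with entrywise error at most $n^{-1/4}$. For fixed $\varepsilon$ and large $n$, this access suffices for Theorem 7, because each correction is a known linear combination of the $B_a$. The model also covers alternating optimization of encoder and predictors, restarted from any choice of predictors.

**Proposition 9** (Query lower bound). *Fix a sufficiently small $\varepsilon>0$. Suppose a randomized algorithm sees the kernels only through a best-response oracle, and estimates $J_1$ within $\varepsilon$ with probability at least $2/3$ for every such oracle. Then, for infinitely many $n$, it needs $n^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ queries.*

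The proof hides one good state beside a Hamming ball. It appears in Appendix B.3.

## 5 Conclusion

The difficulty of learning a shared predictive representation is not confined to high precision. Under Hypothesis H, it persists at every inverse power of $\log n$, with rapid mixing and slightly more than logarithmically many actions. It disappears at constant error. One quantitative question remains open. For unrestricted algorithms and arbitrarily many actions, we place the optimal exponent of $L$ between $\varepsilon^{-1/2+o(1)}$ and $O(\varepsilon^{-1})$, but do not determine it.

## A Extended Related Work

**Hardness of the shared objective.** The closest work is Anonymous (2027). We take from it the problem, the use of the Motzkin–Straus theorem, the stability bound, and the idea of anchor actions. Its Walsh embedding handles operators of rank two. Proposition 2 replaces it because our operators have large rank.

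**Separable states.** The value $J_1$ is the maximum of $\mathcal M=m^{-1}\sum_aB_a\otimes B_a$ over product states. This operator can be estimated by local measurements, which gives the quasi-polynomial bound in the introduction. Malavolta (2026) and Jeronimo et al. (2026) obtain polynomial time at constant error for objectives of bounded Frobenius norm. Here $\|\mathcal M\|_F$ can be of order $n$. Harrow & Montanaro (2013) and Natarajan & Zhang (2023) prove conditional quasi-polynomial lower bounds at constant error for broader classes of measurements. Theorem 7 shows that those bounds do not extend to this objective.

**Techniques.** Trading instance size for gap by passing to subsets is the idea behind birthday repetition (Aaronson et al., 2014). Our restriction of a product vector to a Hamming ball is a form of Schumacher (1995) compression. Uncorrected best responses form the self-consistent field iteration studied by Bai & Lu (2024). Lemma 6 combines Maurey's sampling method (Pisier, 1981), also used by Brandão & Harrow (2015), with matrix concentration along expander walks (Garg et al., 2018; Neeman et al., 2024). The halving of scales in Theorem 7 is modeled on the duality argument for covering numbers of Tomczak-Jaegermann (1987).

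## B Deferred Proofs

### B.1 The List of Corrections

We use the following special case of the matrix Bernstein inequality of Neeman et al. (2024). Let $(\omega_j)$ be a stationary reversible Markov chain on a finite set, whose nontrivial eigenvalues have modulus at most $1/2$. Let $F$ take values in symmetric $p\times p$ matrices, with $\mathbb EF=0$, $\|F\|_2\le\mu$ and $\mathbb E\|F\|_2^2\le v$. Then, for an absolute constant $c_0>0$ and every $u>0$,

$$\Pr\Big[\Big\|\frac1k\sum_{j=1}^kF(\omega_j)\Big\|_2\ge u\Big]\le2p^2\exp\Big(-\frac{c_0ku^2}{v+\mu u}\Big).\tag{10}$$

*Proof of Lemma 6.* A fixed power of the Margulis–Gabber–Galil graph is an explicit regular multigraph on $m^2$ vertices, with constant degree and nontrivial normalized eigenvalues of modulus at most $1/2$ (Hoory et al., 2006, Section 8). Label its vertices by actions, using each action $m$ times.

Let $k=\lceil Cr^{-2}\log n\rceil$, where $C$ depends only on $d$. The list consists of all matrices

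$$\frac rk\sum_{j=1}^kZ_j\otimes B_{a_j},$$

where $a_1,\dots,a_k$ are the labels along a walk and the $Z_j$ are symmetric integer $d\times d$ matrices with $\sum_j\|Z_j\|_F^2\le6d^2k$.

There are $m^22^{O(k)}$ walks. The $d^2k$ integer entries have absolute values summing to at most $6d^2k$, which leaves at most $2^{d^2k}\binom{7d^2k}{d^2k}=2^{O(k)}$ choices. This gives the stated size and running time.

Now fix $h$ as in the lemma, and take a stationary random walk. At each step, obtain $Z_j$ by rounding the entries of $h_{a_j}/r$ to adjacent integers, symmetrically, without bias, and with fresh randomness. The pairs (vertex, $Z_j$) form a stationary reversible chain with the same nonzero eigenvalues as the walk. Each rounding has variance at most $1/4$, so

$$\mathbb E\|Z_j\|_F^2\le\|h\|^2/r^2+d^2/4\le3d^2 .$$

The matrix $Y_j=rZ_j\otimes B_{a_j}$ has mean $\mathcal B(h)$. It satisfies $\|Y_j\|_2\le2+rd=O(1)$ and $\mathbb E\|Y_j\|_2^2\le3d^2r^2$.

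Apply (10) to $Y_j-\mathcal B(h)$, with $p=nd$, $\mu=O(1)$, $v=O(r^2)$ and $u=r^2/(16d)$. The failure probability is at most $2(nd)^2\exp(-\Omega(kr^2))$, which is below $1/2$ for large $C$. By Markov's inequality, $\sum_j\|Z_j\|_F^2\le6d^2k$ with probability at least $1/2$. Some outcome satisfies both conditions, and it gives the required member of the list. □

### B.2 Best Responses and Finite Precision

Bienstock (2016) proves the following. Consider optimizing a rational quadratic function subject to a fixed number of rational quadratic inequalities, at least one of them strictly convex. If the system is feasible, one can compute a point that violates each constraint by at most $\eta$ and whose value is at most $\eta$ worse than the optimum. The time is polynomial in the input length and $\log(1/\eta)$.

Write $\Phi^\top\Phi=I_d$ as $d(d+1)$ inequalities, and add the redundant, strictly convex constraint $\|\Phi\|_F^2\le d$. For small $\eta$, the returned matrix $\widehat\Phi$ is within $O(\eta)$ of its polar factor $\Phi$, which has orthonormal columns. Every matrix $Q$ in Theorem 7 has norm $O(1)$, so $\Phi$ is a best response up to error $O(\eta)$. Round $\widehat\Phi$ to $O(\log(n/\eta))$ bits per entry, so that bit lengths do not grow between rounds.

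The algorithm computes with $\widehat\Phi$, while the analysis follows $\Phi$. This changes each $Q$ by $O(\eta)$ in operator norm. It therefore adds $O(\eta)$ to the right side of (9) and to the final error. Since $r_t^2>\varepsilon/16$, taking $\eta$ to be a small constant multiple of $\varepsilon$ preserves $D(\Phi')\le r_{j+1}^2$ in every round and keeps the total error below $\varepsilon$.

### B.3 The Query Lower Bound

*Proof of Proposition 9.* Let $\theta\in[\varepsilon,2\varepsilon]$ be the square of a rational, and let $N$ be large with $\ell=6\theta N$ an integer. For a rational $h\in[0,1]^N$, define $N$ operators

$$A_i=X_i|_{\Omega_\ell}\oplus(h_i)$$

on $s=|\Omega_\ell|+1$ states. Embed them by (1) with $n=s^3$. Then $\|4B_i-A_i\|_2\le3n^{-1/3}$. Also $\log n=O(N\varepsilon\log(1/\varepsilon))$, because $|\Omega_\ell|\le(\mathrm eN/\ell)^\ell$.

*Two cases with different values.* In the null case, $h=0$. Vectors supported on $\Omega_\ell$ have $\sum_ip_i\le\ell$, so (2) gives $V_1\le4\ell/N=24\theta$. In the planted case, each $h_i$ independently equals $256\sqrt\theta\le1/2$ with probability $2^{-10}$, and is zero otherwise. With probability $1-o(1)$, the extra state then gives $V_1\ge\|h\|_2^2/N\ge60\theta$. The two values of $J_1$ differ by at least $36\theta/16-o(1)>2\varepsilon$.

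*The ball responds well to every query.* For $c\in\mathbb R^N$, put

$$\lambda(c)=\lambda_{\max}\Big(\sum_ic_iX_i|_{\Omega_\ell}\Big),\qquad g(c)=\max\{c^\top y:\|y\|_\infty\le1,\ \|y\|_2^2\le\theta N\}.$$

For a feasible $y$, choose $p_i\le1/2$ with $4p_i(1-p_i)=y_i^2$. Then $\sum_ip_i\le\theta N$. The vector (4), with $\sqrt{p_i}$ given the sign of $y_i$, has $\psi^\top X_i\psi=y_i$. Signs do not affect (5), so $\lambda(c)\ge g(c)-2^{1-\ell/2}\|c\|_1$. Since $g(c)\ge\sqrt\theta\,\|c\|_1$, we get $\lambda(c)\ge g(c)/2$ for large $N$.

*A fixed query misses the extra state.* By convex duality, there is a splitting $c=c'+c''$ with $g(c)=\|c'\|_1+\sqrt{\theta N}\,\|c''\|_2$. In the planted case, $c'^\top h\le\|c'\|_1/2$ always, and $\mathbb E\,c''^\top h\le\sqrt{\theta N}\,\|c''\|_2/4$. By Hoeffding's inequality, $c''^\top h\le\sqrt{\theta N}\,\|c''\|_2/2$ except with probability $\mathrm e^{-c_1N}$, where $c_1>0$ is absolute. Outside that event, $c^\top h\le g(c)/2\le\lambda(c)$.

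Whenever $c^\top h\le\lambda(c)$, a top eigenvector $x$ of the ball block is also a top eigenvector of $\sum_ic_iA_i$. We let the oracle return $(x^\top X_ix/4)_i$ in that case. This answer is legal for large $n$, and it does not depend on $h$.

Fix the algorithm's coins and consider its queries in the null case. If there are at most $\mathrm e^{c_1N/2}$ of them, then with probability $1-o(1)$ the planted case gives identical answers, and hence the same output. The algorithm cannot then succeed with probability $2/3$ in both cases. Finally, $\mathrm e^{c_1N/2}=n^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$. □
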